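# The Critical Gain for Boundary Feedback in Vlasov–Fokker–Planck Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which constant $2\times2$ feedback matrices $K$ give a well-posed closed loop for the linear Vlasov–Fokker–Planck equation on an interval. The electric field is bounded and measurable, and the Knudsen number $\epsilon\in(0,1]$ is fixed. In the Maxwellian-weighted energy class, the loop is well posed if and only if $K$ has no eigenvalue in $[2,\infty)$. No bound on the size of $K$ is needed. If such an eigenvalue is present, generic initial data have no finite-energy solution on any time interval. In the corresponding $L^p$ class with $p$-integrable boundary flux, $1<p<\infty$, the forbidden ray opens into the convex side of an explicit hyperbola with focus $2$. We also find the exact condition for finite-time bounds that are uniform with respect to a delay in the feedback.

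**Keywords.** Boundary feedback, Vlasov–Fokker–Planck equation, well-posedness, grazing set, Kontorovich–Lebedev transform.

## 1. Introduction.

Herty, Jin and Zhu [11] proposed to control the Vlasov–Fokker–Planck (VFP) equation on an interval by a feedback law of the type used for hyperbolic balance laws. The two outgoing traces are multiplied by a matrix $K$ and injected as the two incoming traces. Their paper assumes that the closed loop has a solution and studies its decay. We ask for which matrices $K$ a solution exists.

For a finite hyperbolic system with non-vanishing speeds the question does not arise. A signal needs a positive time to reach the outflow, so every $K$ is admissible, and the size of $K$ matters only for stability [2]. For the VFP equation there is no such minimal time. A slow particle can be turned around by the velocity diffusion almost at once, and so it can pass through the feedback arbitrarily often in a short interval.

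The existence theory for kinetic Fokker–Planck equations in domains covers prescribed inflow, specular and Maxwell reflection, and abstract accretive boundary conditions [4, 5, 17, 18, 21]. In those results the wall is conservative or dissipative. For the present problem, the direct energy estimate asks that $K$ be a contraction. Non-contractive boundary operators have been treated for collisionless transport [13]. We know of no well-posedness result for the Fokker–Planck equation with a feedback of arbitrary gain.

We show that the only obstruction is an eigenvalue of $K$ in $[2,\infty)$. Thus $K=1.99\,I$ and $K=-1000\,I$ are admissible, while $K=2I$ is not. The criterion depends neither on the field nor on the Knudsen number. We obtain it together with its exact $L^p$ version and its exact version for delayed feedback.

The closest earlier work concerns the Kolmogorov equation on a half-line. McKean [15] computed the law of the first return to the wall by a renewal equation and the Kontorovich–Lebedev transform. Step 1 of Proposition 3.3 is his computation, written in the language of traces. For a wall that reflects a fraction $k$ of the particles, the relation $k=2\cos(\pi\nu/3)$ determines the persistence exponent found by Burkhardt [3] and by De Smedt, Godrèche and Luck [7]. Kim and Weidner [12] recently proved that $\nu-1$ is the optimal Hölder exponent at the grazing set when $0<k<1$. These formulas have a branch point at $k=2$, but the cited works do not address solvability for amplifying walls. Our proof rests on two further facts: the exact $L^p$ spectrum of the time-dependent half-line return operator, and an operator-norm approximation of the full VFP input–output map by that operator.

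Section 2 states the problem and the three theorems. Section 3 proves them, beginning with an outline in Section 3.1.

**Gallery of Notations 1.1.** The phase space is $\Omega=(0,1)\times\mathbb R$, and functions are complex valued. We write $\|\cdot\|$ for the $L^2_{x,v}$ norm and set
$$M(v)=\frac{e^{-v^2/2}}{\sqrt{2\pi}},\qquad \mathcal L=\partial_v^2+\frac12-\frac{v^2}4,\qquad \|h\|_\omega^2=\|h\|^2+\|\partial_vh\|^2+\|vh\|^2 .$$
The incoming and outgoing traces are the following functions of $t$ and $v>0$:
$$\gamma_{\rm in}h=\begin{pmatrix}h(t,0,v)\\ h(t,1,-v)\end{pmatrix},\qquad \gamma_{\rm out}h=\begin{pmatrix}h(t,0,-v)\\ h(t,1,v)\end{pmatrix}.$$
They are measured in the flux spaces
$$X^p_T=L^p\big((0,T)\times(0,\infty);\,v\,dv\,dt\big),\qquad 1<p<\infty .$$
We use the same symbol for $\mathbb C^2$-valued functions, on which scalar operators act componentwise. To each $p$ we attach
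$$a=1-\frac2p,\qquad \mu_p(v)=e^{av^2/4},\qquad \theta_p=\frac{\pi|a|}3,\qquad k_p=2\cos\theta_p\in(1,2],$$
and the set
$$\Lambda_p=\Big\{2\cos\frac{\pi\nu}3:\ \nu\in\mathbb C,\ |\operatorname{Re}\nu|\le|a|\Big\}.\tag{1.1}$$
Thus $\Lambda_2=[2,\infty)$, and for $p\neq2$
$$\Lambda_p=\Big\{k\in\mathbb C:\ \operatorname{Re}k>0,\quad \frac{(\operatorname{Re}k)^2}{4\cos^2\theta_p}-\frac{(\operatorname{Im}k)^2}{4\sin^2\theta_p}\ge1\Big\}.$$
Spectrum and spectral radius are denoted by $\sigma(\cdot)$ and $\rho(\cdot)$. The modified Bessel functions are $\mathsf I_\nu$ and $\mathsf K_\nu$.

## 2. The closed-loop VFP equation and the main results.

### 2.1. Formulation of the problem.

Throughout, $0<\epsilon\le1$, $K\in\mathbb R^{2\times2}$, and $E(t,x)$ is real and measurable with $|E|\le E_\infty$. In terms of $h=f/\sqrt M$, where $f$ is the kinetic density, the VFP equation is
$$\epsilon\partial_th+v\partial_xh-\frac1\epsilon\mathcal Lh=E\Big(\partial_v-\frac v2\Big)h\quad\text{in }\Omega,\qquad h(0)=h_0 .\tag{2.1}$$
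The *open loop* prescribes $\gamma_{\rm in}h=g$. The *closed loop* prescribes
$$\gamma_{\rm in}h=K\gamma_{\rm out}h+d,\qquad K=\begin{pmatrix}k_{00}&k_{10}\\k_{01}&k_{11}\end{pmatrix},\tag{2.2}$$
where $d$ is a given boundary disturbance. The case $d=0$ is the feedback law of [11].

**Definition 2.1.** An *energy solution* on $[0,T]$ is a distributional solution $h\in C([0,T];L^2(\Omega))$ of (2.1) with $\int_0^T\|h\|_\omega^2\,dt<\infty$.

Every energy solution has traces in $X^2_T$ by Lemma 3.1. Hence (2.2) makes sense without any further assumption.

The quantity $\|\mu_ph\|_{L^p}^p$ is a constant multiple of $\int|f/M|^pM\,dx\,dv$. By Lemma 3.2, the open-loop solution and its traces extend by continuity to all data with $\mu_ph_0\in L^p(\Omega)$ and $\mu_pg\in X_T^p$. We call these extensions *$L^p$ solutions*. For $p=2$ they are exactly the energy solutions.

**Definition 2.2.** The closed loop is *well posed in $L^p$* if (2.1)–(2.2) has exactly one $L^p$ solution on $[0,T]$ whenever $T>0$, $\mu_ph_0\in L^p(\Omega)$ and $\mu_pd\in X^p_T$.

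### 2.2. Theoretical results.

The first theorem settles the energy class.

**Theorem 2.3.**

(i) *Suppose that $K$ has no eigenvalue in $[2,\infty)$. For all $T>0$, $h_0\in L^2(\Omega)$ and $d\in X^2_T$, problem (2.1)–(2.2) has a unique energy solution. It satisfies*
$$\sup_{t\le T}\|h(t)\|^2+\frac1{\epsilon^2}\int_0^T\|h\|_\omega^2\,dt+\frac1\epsilon\|\gamma_{\rm out}h\|^2_{X_T^2}\le Ce^{CT/\epsilon^2}\Big(\|h_0\|^2+\frac1\epsilon\|d\|_{X^2_T}^2\Big),\tag{2.3}$$
*where $C$ depends only on $K$ and $E_\infty$.*

(ii) *Suppose that $K$ has an eigenvalue in $[2,\infty)$, and let $d=0$. The initial data for which (2.1)–(2.2) has an energy solution on some interval $[0,T]$, $T>0$, form a meagre subset of $L^2(\Omega)$.*

For other exponents the forbidden set is larger and contains non-real gains.

**Theorem 2.4.** *Let $1<p<\infty$. The closed loop is well posed in $L^p$ if and only if $\sigma(K)\cap\Lambda_p=\emptyset$.*

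An actuator acts with some delay $\tau>0$. Let $D_\tau g(t)=g(t-\tau)$ for $t>\tau$ and $D_\tau g(t)=0$ otherwise, and consider
$$\gamma_{\rm in}h=KD_\tau\gamma_{\rm out}h+d.\tag{2.4}$$
This problem is uniquely solvable for every $K$, by solving open-loop problems on successive intervals of length $\tau$. Let $C_p(\tau,T)$ be the best constant in
$$\sup_{t\le T}\|\mu_ph(t)\|_{L^p}+\|\mu_p\gamma_{\rm in}h\|_{X^p_T}\le C_p(\tau,T)\big(\|\mu_ph_0\|_{L^p}+\|\mu_pd\|_{X^p_T}\big).$$

**Theorem 2.5.** *Let $1<p<\infty$ and $T>0$. Then*
$$\sup_{\tau>0}C_p(\tau,T)<\infty\quad\Longleftrightarrow\quad\rho(K)<k_p .$$
*In that case the delayed solutions converge as $\tau\to0$, in the norms above, to the solution of (2.1)–(2.2). For $p=2$ the condition is $\rho(K)<2$.*

We add a few comments.

- Only the eigenvalues of $K$ enter the criteria. Jordan blocks and large off-diagonal entries affect only the constants.
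- The matrices in the decay theorems of [11] have eigenvalues $1$ and $2k_{00}-1\in[-1,1]$. The condition derived there for the absence of a boundary layer amounts to $\operatorname{tr}K=0$ and $\det K=-1$, so it allows matrices of arbitrarily large norm with eigenvalues $\pm1$. Both families are well posed in every $L^p$. We do not assert the additional $H^1_x$ regularity assumed in [11].
- No set $\Lambda_p$ meets the half-plane $\operatorname{Re}k\le1$. Negative gains are therefore admissible at any size. By Theorem 2.5, however, gains $k\le-k_p$ are not robust under small delays. Sensitivity to small delays is well known for other boundary control systems [6, 14].
- As $p\to1$ or $p\to\infty$, the critical positive gain $k_p$ decreases to $1$. This is the value suggested by the mass balance and the maximum principle.
- The theorems concern finite time intervals. They make no claim about decay, and (2.3) is not uniform as $\epsilon\to0$.

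## 3. Proof of the main results.

### 3.1. Outline of the proof.

Rescale $t$ by $\epsilon^2$ and $x$ by $\epsilon$, and rename $\epsilon E$ as $E$. With $\ell=1/\epsilon\ge1$, equation (2.1) becomes
$$Yh=\mathcal Ph\quad\text{for }0<x<\ell,\qquad Y=\partial_t+v\partial_x,\qquad\mathcal P=\mathcal L+E\Big(\partial_v-\frac v2\Big).\tag{3.1}$$
We use these variables from now on. Constants may depend on $E_\infty$ but not on $\ell$. Let $G$ be the map $\gamma_{\rm in}h\mapsto\gamma_{\rm out}h$ for (3.1) with $h_0=0$. Closing the loop means inverting $I-KG$.

We compare (3.1) with the Kolmogorov equation
$$Yh=\partial_v^2h\quad\text{for }x>0,\tag{3.2}$$
which has a single wall and scalar traces. We write its outflow as $Rg+\Psi h_0$, where $g$ is the inflow and $h_0$ is the initial datum. The *return operator* $R$ is causal and commutes with time shifts. Equation (3.2) is invariant under
$$(t,x,v)\mapsto(\delta^2t,\delta^3x,\delta v),$$
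so the restrictions of $R$ to different finite time intervals are isometrically similar.

Section 3.2 constructs $G$ and $R$, and Section 3.3 computes the spectrum of $R$. Section 3.4 shows that $G-R$ is small in norm on short intervals. Sections 3.5 and 3.6 then prove the theorems.

### 3.2. Traces and the open loop.

Let $H_\omega=\{u\in H^1(\mathbb R):vu\in L^2\}$, and consider the Banach space
$$\mathcal W_T=\big\{h\in C([0,T];L^2_{x,v})\cap L^2_{t,x}(H_\omega):\ Yh\in L^2_{t,x}(H_\omega')\big\}.$$
It contains every energy solution. For (3.2) we use the same definition with $x\in(0,\infty)$ and with $H^1(\mathbb R)$ in place of $H_\omega$.

Trace theorems with the weight $|v|$ at a flat wall go back to Baouendi and Grisvard [1]; see Niebel and Valentini [16] for the general theory. We include a short proof of the time-dependent version needed here.

**Lemma 3.1.** *The traces $\gamma_{\rm in},\gamma_{\rm out}:\mathcal W_T\to X_T^2$ are bounded. For every real, bounded, Lipschitz function $m(x,v)$,*
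$$\Big[\int m|h|^2\,dx\,dv\Big]_0^t+\int_0^t\Big[\int vm|h|^2dv\Big]_{x=0}^{x=\ell}=\int_0^t\Big(2\operatorname{Re}\langle Yh,mh\rangle+\int v\,\partial_xm\,|h|^2\,dx\,dv\Big).\tag{3.3}$$
*On the half-line the traces are also bounded, and (3.3) holds with $m=1$ and no term at $\ell$.*

*Proof.* Translations and convolutions in $(t,x)$ commute with $Y$. A partition of unity, inward translation and mollification therefore show that functions smooth in $(t,x)$, with values in $H_\omega$, are dense. On the half-line we first cut off large $v$ and then large $x$. For such functions (3.3) is an integration by parts, so it suffices to bound their traces.

We treat $x=0$. On the interval we first multiply by a cutoff so that $h$ vanishes near $x=\ell$. Choose a smooth $\phi$ with $\phi(s)=\operatorname{sgn}s$ for $|s|\ge1$ and $\int_{-1}^1s\phi\,ds>1$. Then $\int s^2\phi'\,ds<0$, and Poincaré's inequality gives
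$$\int_{-1}^1s^2\phi'|u|^2\,ds\le-c\int_{-1}^1|u|^2\,ds+C\int_{-1}^1|u'|^2\,ds.$$
For $\delta>0$ set $r=(x+\delta)^{1/3}$, $s=v/r$ and $m=\phi(s)$. Then $-v\partial_xm=s^2\phi'(s)/(3r^2)$. Put
$$J=\int_{|v|<r}r^{-2}|h|^2\,dt\,dx\,dv .$$
Since $|\partial_vm|\le Cr^{-1}\mathbf 1_{|v|<r}$, formula (3.3) and the preceding inequality yield
$$\int_0^T\!\!\int_{\mathbb R}v\,m(0,v)\,|h(t,0,v)|^2\,dv\,dt\le C\|h\|_{\mathcal W_T}^2+C\|h\|_{\mathcal W_T}J^{1/2}-cJ\le C'\|h\|_{\mathcal W_T}^2 .$$
The constants do not depend on $\delta$. As $\delta\to0$ we have $v\,m(0,v)\to|v|$, and dominated convergence completes the proof. ∎

**Lemma 3.2.** *For $h_0\in L^2$, $g\in X^2_T$ and $S\in L^2_{t,x,v}$, the problem*
$$Yh=\mathcal Ph+S,\qquad h(0)=h_0,\qquad\gamma_{\rm in}h=g$$
*has a unique solution in $\mathcal W_T$, and*
$$\sup_{t\le T}\|h\|+\Big(\int_0^T\|h\|_\omega^2\Big)^{1/2}+\|\gamma_{\rm out}h\|_{X^2_T}\le Ce^{CT}\big(\|h_0\|+\|g\|_{X_T^2}+\sqrt T\,\|S\|_{L^2}\big).\tag{3.4}$$
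*The same holds for (3.2), with $\|\partial_vh\|$ in place of $\|h\|_\omega$ and without the factor $e^{CT}$. For (3.1) with $S=0$ and $1<p<\infty$ we also have*
$$\sup_{t\le T}\|\mu_ph\|_{L^p}+\|\mu_p\gamma_{\rm out}h\|_{X^p_T}\le C_pe^{C_pT}\big(\|\mu_ph_0\|_{L^p}+\|\mu_pg\|_{X^p_T}\big).\tag{3.5}$$

*Proof.* We have
$$\operatorname{Re}\langle\mathcal Ph,h\rangle\le-\|\partial_vh\|^2-\tfrac18\|vh\|^2+C\|h\|^2 .$$
Hence (3.3) with $m=1$ gives (3.4) and uniqueness.

For existence we use the method of Lions, as in [5, 8]. By (3.4) we may take $h_0$ and $g$ smooth and compactly supported. After subtracting a smooth lifting, we may take them to be zero. Extend $S$ and $E$ by zero to $t\in\mathbb R$, and multiply the equation by $e^{-\lambda t}$ with $\lambda$ large. The weak formulation is then coercive in $L^2_{t,x}(H_\omega)$ on test functions vanishing on the outgoing boundary. Lions' lemma gives a solution in that space, with $Yh\in L^2_{t,x}(H_\omega')$.

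On $t\in\mathbb R$ there are no endpoint terms in time, so the proof of Lemma 3.1 bounds the traces without assuming continuity in time. Formula (3.3) then shows that the smooth approximations are Cauchy in $C_b(\mathbb R;L^2)$. The weak formulation gives $\gamma_{\rm in}h=0$, and the energy inequality gives $h=0$ for $t\le0$. The same argument applies to (3.2).

To prove (3.5), we may take $h$ real. The function $u=h/\sqrt M$ solves
$$Yu=M^{-1}\partial_v\big(M\partial_vu+EMu\big).$$
Define $\beta_n$ by $\beta_n(0)=\beta_n'(0)=0$ and
$$\beta_n''(s)=p(p-1)\big(\min\{n,\max\{|s|,1/n\}\}\big)^{p-2}.$$
Uniformly in $n$, we have $s^2\beta_n''\le C_p\beta_n$ and $\beta_n\le C_p(|s|^p+s^2)$. Since $\beta_n''$ is bounded, the density argument in Lemma 3.1 allows the test function $\beta_n'(u)M$. The resulting interior term is
$$-\int\beta_n''(u)\big(|\partial_vu|^2+Eu\,\partial_vu\big)M\le\frac{E_\infty^2}4\int\beta_n''(u)u^2M\le C_p\int\beta_n(u)M .$$
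Apply Gronwall's lemma and let $n\to\infty$. Dominated convergence for the data and Fatou's lemma for the solution give (3.5). ∎

### 3.3. The spectrum of the return operator.

**Proposition 3.3.** *Let $1<p<\infty$ and $0<T<\infty$. The operator $R$ extends boundedly to $X^p_T$, and*
$$\sigma(R)=\{0\}\cup\{1/k:\ k\in\Lambda_p\},\qquad\rho(R)=1/k_p .\tag{3.6}$$
*It is symmetric for the pairing*
$$(g_1,g_2)\mapsto\iint g_1(t,v)\,g_2(T-t,v)\,v\,dv\,dt.\tag{3.7}$$
*Moreover, there are unit vectors $e_n\in L^p(v\,dv)$ such that*
$$\big\|(R-k_p^{-1})(\vartheta e_n)\big\|_{X_T^p}\to0\quad\text{for every }\vartheta\in L^p(0,T).\tag{3.8}$$

*Proof.* We say that an operator has *kernel* $q(t,v,w)$ if it maps $g$ to
$$\int_0^t\!\int_0^\infty q(t-s,v,w)\,g(s,w)\,w\,dw\,ds .$$
Observe that $\|g\|_{X^p_T}^p=\iint|v^{1-a}g|^p\,\frac{dv}v\,dt$. Young's inequality in $t$ and in $\log v$ therefore gives the following test:
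$$vw\int_0^\infty|q|\,dt\le j\Big(\log\frac vw\Big)\quad\Longrightarrow\quad\text{the norm on }X_T^p\text{ is at most }\int_{\mathbb R}e^{-as}j(s)\,ds.\tag{3.9}$$
This also holds for $T=\infty$.

*Step 1: the transfer function, following McKean [15].* The operator $R$ is bounded and shift invariant on $X^2_\infty$. The Laplace transform in time therefore turns it into a family of bounded operators $\widehat R(\lambda)$ on $L^2(v\,dv)$; see [19].

Fix $\lambda>0$ and put $\kappa=2\sqrt\lambda$. We use the Plancherel theorem for the Kontorovich–Lebedev transform [20]. It states that
$$g\mapsto\tilde g(\xi)=\int_0^\infty\mathsf K_{i\xi}(\kappa v)g(v)\,dv$$
is unitary from $L^2(v\,dv)$ onto $L^2\big((0,\infty);2\pi^{-2}\xi\sinh(\pi\xi)\,d\xi\big)$. It transforms the self-adjoint operator
$$A_\lambda g=v^{-1}\big(4\lambda v^2-(v\partial_v)^2\big)(vg)$$
into multiplication by $\xi^2$. We claim that
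$$\widehat R(\lambda)=F(A_\lambda),\qquad F(z)=\frac1{2\cosh(\pi\sqrt z/3)} .\tag{3.10}$$

The whole-line fundamental solution of $Y-\partial_v^2$, started from $(x,v)=(0,w)$, is
$$\Gamma(t,x,v;w)=\frac{\sqrt3}{2\pi t^2}\exp\Big(-\frac{(v-w)^2}{4t}-\frac{3\,(x-t(v+w)/2)^2}{t^3}\Big).$$
Take $g\in C_c^\infty((0,\infty)^2)$, extended by zero to $v\le0$. Let $h$ be the Duhamel integral of the source $\delta_0(x)\,v\,g(t,v)$. If $\zeta\in C_c^\infty(\mathbb R)$ and $\zeta(0)=1$, then $h-\mathbf 1_{x>0}\,\zeta(x)g$ is the Duhamel integral of a bounded, compactly supported function. This difference is therefore continuous and has finite energy.

Consequently $h$ restricts to a solution of (3.2) in $\mathcal W_T$ for every $T$, and it jumps by $g$ across $x=0$. Let $\Gamma_\pm$ be the operators with kernels
$$\Gamma(t,0,\pm v;w)=\frac{\sqrt3}{2\pi t^2}e^{-r_\pm^2/t},\qquad r_\pm^2=v^2\pm vw+w^2 .$$
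They are bounded on $X^2_\infty$ by (3.9). We may let $x\uparrow0$ under the Duhamel integral. Indeed, at positive velocities $\Gamma$ increases with $x\le0$, and at negative velocities $|v-w|$ is bounded below on the support of $g$. The inflow of $h$ is thus $g+\Gamma_+g$ and its outflow is $\Gamma_-g$. This proves
$$R(I+\Gamma_+)=\Gamma_- .$$

The Laplace transforms of the two kernels are $\frac{\sqrt3\,\kappa}{2\pi r_\pm}\mathsf K_1(\kappa r_\pm)$. For $0<\theta<\pi$, formula 6.794.1 of [9] reads
$$\mathsf K_0\Big(\kappa\sqrt{v^2+w^2-2vw\cos\theta}\Big)=\frac2\pi\int_0^\infty\mathsf K_{i\xi}(\kappa v)\,\mathsf K_{i\xi}(\kappa w)\cosh\big((\pi-\theta)\xi\big)\,d\xi .$$
Differentiate it at $\theta=2\pi/3$ and at $\theta=\pi/3$. With $c=\cosh(\pi\xi/3)$, we find that $\widehat\Gamma_+$ and $\widehat\Gamma_-$ are the Kontorovich–Lebedev multipliers
$$\frac{\sinh(\pi\xi/3)}{\sinh\pi\xi}=\frac1{4c^2-1}\qquad\text{and}\qquad\frac{\sinh(2\pi\xi/3)}{\sinh\pi\xi}=\frac{2c}{4c^2-1}.$$
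Hence $\widehat R(\lambda)$ is the multiplier $1/(2c)$, which is (3.10).

*Step 2: a Bessel heat operator on $X_T^p$.* For $\operatorname{Re}\nu>|a|$, let $Q_\nu$ have kernel
$$q_\nu(t,v,w)=\frac1{2tvw}\,e^{-(v^2+w^2)/t}\,\mathsf I_\nu\Big(\frac{2vw}t\Big).$$
Formula 6.653.1 of [9] gives
$$vw\int_0^\infty e^{-\lambda t}q_\nu\,dt=\mathsf I_\nu\big(\kappa\min\{v,w\}\big)\,\mathsf K_\nu\big(\kappa\max\{v,w\}\big),\tag{3.11}$$
so the Laplace transform of $q_\nu$ is the Green function of $A_\lambda+\nu^2$.

For real $\nu$ the kernel is positive. Letting $\lambda\to0$ in (3.11), we see that (3.9) applies with $j(s)=e^{-\nu|s|}/(2\nu)$. Therefore
$$\|Q_\nu\|_{X^p_T\to X^p_T}\le\frac1{\nu^2-a^2}\qquad(\nu>|a|).\tag{3.12}$$
Poisson's integral for $\mathsf I_\nu$ gives $|\mathsf I_\nu(s)|\le C_\nu\,\mathsf I_{\operatorname{Re}\nu}(s)$ for $s>0$. Thus $Q_\nu$ is bounded whenever $\operatorname{Re}\nu>|a|$.

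Consider the differential expression
$$Ag=v^{-1}\big(4v^2\partial_t-(v\partial_v)^2\big)(vg).$$
Let $\mathcal D$ consist of the smooth functions on $[0,T]\times(0,\infty)$ that vanish at $t=0$ and have compact support in $v$. By (3.11), causality and density:

- the $Q_\nu$ satisfy the resolvent identity in the parameter $\nu^2$;
- $(A+\nu^2)Q_\nu=I$ in distributions, so $Q_\nu$ is injective;
- $Q_\nu(A+\nu^2)=I$ on $\mathcal D$.

It follows that $Q_\nu=(A+\nu^2)^{-1}$ for a closed realization of $A$ on $X^p_T$ whose domain contains $\mathcal D$. Its spectrum lies in
$$\Pi_p=\{-\nu^2:\ |\operatorname{Re}\nu|\le|a|\}.$$
Expanding the resolvent about a large real point and letting that point tend to infinity, we obtain from (3.12)
$$\|(A+z)^{-1}\|\le(\operatorname{Re}z-a^2)^{-1}\qquad(\operatorname{Re}z>a^2).\tag{3.13}$$

*Step 3: $\sigma(A)=\Pi_p$.* Let $\operatorname{Re}\nu=a$, and take non-zero $\vartheta\in C_c^\infty(0,T)$ and $\eta\in C_c^\infty(-2,-1)$. The functions
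$$g_n=\vartheta(t)\,v^{\nu-1}\,\eta\big(n^{-1}\log v\big)\tag{3.14}$$
are supported in $v<e^{-n}$. Direct differentiation gives
$$\|(A+\nu^2)g_n\|_{X^p_T}\le Cn^{-1}\|g_n\|_{X^p_T}.$$
So the boundary of $\Pi_p$ lies in $\sigma(A)$. This settles the case $p=2$.

Next let $p<2$ and $0<\operatorname{Re}\nu<|a|$. The function
$$u(t,v)=v^{-\nu}\int_{v^2/t}^\infty s^{\nu-1}e^{-s}\,ds$$
vanishes at $t=0$ and satisfies
$$\big(4v^2\partial_t-(v\partial_v)^2+\nu^2\big)u=0,\qquad|u|+|v\partial_vu|\le Cv^{-\operatorname{Re}\nu}e^{-v^2/(2T)} .$$
Since $-a>\operatorname{Re}\nu$, we have $u/v\in X^p_T$. Multiply $u/v$ by $\eta(n^{-1}\log v)$, where now $\eta\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The products belong to $\mathcal D$ and converge to $u/v$, while their images under $A+\nu^2$ converge to $0$. Thus $-\nu^2$ is an eigenvalue of $A$. These points are dense in $\Pi_p$.

Finally, $Q_\nu$ is symmetric for the pairing (3.7). Hence $A$ has the same spectrum for $p$ and for the conjugate exponent $p'$. Since $\Pi_p=\Pi_{p'}$, this settles $p>2$.

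*Step 4: spectral mapping.* By (3.13), $A+1$ is invertible and sectorial of angle at most $\pi/2$. The function $F$ is meromorphic, its poles lie in $(-\infty,-9/4]$, and it decays faster than any power at infinity in every sector $|\arg(z+1)|\le\alpha<\pi$. We can therefore define
$$F(A)=\frac1{2\pi i}\int F(z)(z-A)^{-1}\,dz,$$
integrating over the positively oriented boundary of $\{|\arg(z+1)|<3\pi/4\}$.

This is a norm-convergent integral of the operators $Q_\nu$, and the contour does not depend on $p$ or $T$. On $X^2_\infty$ its Laplace transform is $F(A_\lambda)$. By (3.10), $F(A)=R$. This proves boundedness on $X_T^p$ and symmetry.

The spectral mapping theorem for an unbounded sectorial operator and a function decaying at infinity [10, Section 2.7] gives
$$\sigma(R)=F(\sigma(A))\cup\{0\}.$$
Since $F(-\nu^2)=1/(2\cos(\pi\nu/3))$ and $|\cos z|\ge|\cos\operatorname{Re}z|$, we obtain (3.6).

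The contour integral also shows that approximate eigenvectors of $A$ for $-a^2$ are approximate eigenvectors of $R$ for $F(-a^2)=1/k_p$. Thus (3.14) with $\nu=a$ gives (3.8) for smooth compactly supported $\vartheta$. Density gives it for all $\vartheta$. ∎

### 3.4. Comparison on short time intervals.

**Lemma 3.4.** *Let $T\le1$. Let $h$ solve (3.1) with inflow $g\in X^2_T$ and with initial datum $h_0\in L^2$ supported in $\{x\le1/2,\ |v|\le1\}$. Then*
$$\Big\|\gamma_{\rm out}h-Rg-\binom{\Psi h_0}0\Big\|_{X^2_T}\le C\sqrt T\,\big(\|h_0\|+\|g\|_{X_T^2}\big).\tag{3.15}$$
*In particular, $\|G-R\|\le C\sqrt T$ on $X_T^2$.*

*Proof.* We begin with two estimates for non-grazing velocities.

*Fast inflow.* Suppose that $g$ is supported in $v\ge L$ and that $h_0=0$. We use a velocity-dependent form of the exponential weight from the hyperbolic theory [2]:
$$m=\exp\Big(\frac18\Big(\frac{2x}\ell-1\Big)b_L(v)\Big),\qquad b_L(v)=\max\{-L,\min\{v,L\}\}.$$
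It satisfies $v\partial_xm\le v^2m/4$ and $|\partial_vm|\le m/8$. The term $-v^2/4$ in $\mathcal L$ contributes $-\frac12\int v^2m|h|^2$ to (3.3). Young's inequality therefore gives
$$2\operatorname{Re}\langle\mathcal Ph,mh\rangle+\int v\,\partial_xm\,|h|^2\le C\int m|h|^2 ,$$
with $C$ independent of $L$. We have $m\ge1$ on the outgoing boundary, and $m=e^{-L/8}$ on the support of the inflow. Hence
$$\|Gg\|_{X^2_T}\le Ce^{-L/16}\|g\|_{X^2_T}.\tag{3.16}$$

*Non-grazing outflow.* Let $h^0$ solve (3.2) with data $(h_0,g_0)$, and put $N=\|h_0\|+\|g_0\|_{X^2_T}$. By (3.4),
$$\|h^0\|_{L^2_{t,x,v}}\le C\sqrt T\,N,\qquad\|\partial_vh^0\|_{L^2_{t,x,v}}\le CN.\tag{3.17}$$
Let $b>0$, and suppose that $h_0=0$ for $v<-b/2$. Choose a smooth $\eta(v)$ equal to $1$ for $v\le-b$ and to $0$ for $v\ge-b/2$. Then $\eta h^0$ has zero initial and incoming data, and its source is $-2\eta'\partial_vh^0-\eta''h^0$. By (3.4),
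$$\|\mathbf 1_{v>b}\,\gamma_{\rm out}h^0\|_{X_T^2}\le C_b\sqrt T\,N.\tag{3.18}$$

*Comparison.* By linearity and the reflection $(x,v)\mapsto(\ell-x,-v)$, it suffices to treat $g=(g_0,0)$. Choose smooth cutoffs with
$$\zeta=1\text{ on }[0,\tfrac12],\quad\zeta=0\text{ on }[\tfrac34,\infty),\qquad\chi=1\text{ on }[-2,2],\quad\operatorname{supp}\chi\subset[-3,3].$$
Set $L=T^{-1/4}$ and $\tilde h=\zeta(x)\chi(v/L)h^0$. The residual $S=Y\tilde h-\mathcal P\tilde h$ obeys
$$|S|\le C\big(L^2|h^0|+|\partial_vh^0|\big),$$
so $\|S\|_{L^2}\le CN$ by (3.17).

The difference $h-\tilde h$ has zero initial datum, source $-S$, and inflow supported in $v\ge L$. By (3.4) and (3.16), its outflow has norm at most
$$C\big(\sqrt T+e^{-L/16}\big)N\le C\sqrt T\,N.$$
By (3.18) with $b=2$, the outflow of $\tilde h$ differs from $(Rg_0+\Psi h_0,0)$ by at most $C\sqrt T\,N$. ∎

By (3.5), the operator $G_p=\mu_pG\mu_p^{-1}$ is bounded on $X^p_T$.

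**Lemma 3.5.** *For $1<p<\infty$, we have $\|G_p-R\|_{X^p_T\to X_T^p}\to0$ as $T\to0$. The convergence is uniform over $\ell\ge1$ and $|E|\le E_\infty$.*

*Proof.* Fix $0<b\le1$, and let $P$ be multiplication by $\mathbf 1_{v<b}$. On $X^2_T$, estimate (3.18) gives $\|(I-P)R\|\to0$. By the symmetry of $R$, also $\|R(I-P)\|\to0$. Lemma 3.4 gives the same two limits for $G$.

We now interpolate between the exponent $2$ and an exponent beyond $p$. For $R$ we apply the Riesz–Thorin theorem with the measure $v\,dv\,dt$, using Proposition 3.3. For $G$ we apply it to $M^{-1/2}GM^{1/2}$ with the measure $vM\,dv\,dt$, using (3.5). The four limits then hold on $X^p_T$, with $G_p$ in place of $G$. Hence
$$G_p-R=\mu_pPGP\mu_p^{-1}-PRP+o(1).$$

All the weights $\mu_r^{\pm1}$ are bounded on $v\le1$. Thus $P(G-R)P$ is uniformly bounded on each $X^r_T$, $1<r<\infty$. It tends to zero on $X^2_T$, and so on $X^p_T$ by interpolation. Finally, $\mu_p^{\pm1}=1+O(b^2)$ on $v<b$. We conclude that
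$$\limsup_{T\to0}\|G_p-R\|\le C_pb^2 ,$$
and $b$ is arbitrary. ∎

### 3.5. Closing the loop.

Put $D_0=I$, so that (2.2) is the case $\tau=0$ of (2.4). Let $y_0$ be $\mu_p$ times the outflow of the solution with initial datum $h_0$ and zero inflow. In terms of $g=\mu_p\gamma_{\rm in}h$, the feedback law is equivalent to
$$(I-KD_\tau G_p)\,g=KD_\tau y_0+\mu_pd .\tag{3.19}$$
As $d$ varies, the right-hand side ranges over all of $X^p_T$.

**Lemma 3.6.** *Let $\mathcal T=\{0\}$ or $\mathcal T=(0,\infty)$. The following statements are equivalent.*

(a) *The operators $I-KD_\tau R$, $\tau\in\mathcal T$, have uniformly bounded inverses on $X^p_1$.*

(b) *For each $T$, the operators $I-KD_\tau G_p$, $\tau\in\mathcal T$, have uniformly bounded inverses on $X^p_T$.*

(c) *The operators in* (b) *are invertible for each $T$, and their inverses are uniformly bounded for one value $T_0>0$.*

*Proof.* The set $\mathcal T$ is invariant under dilations. By scaling, (a) is therefore equivalent to the same statement on any $X^p_T$, with the same bound.

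Assume (a). Lemma 3.5 and a Neumann series give (b) for $T\le T_*$. Here $T_*$ and the bound depend only on $K$, $p$ and $E_\infty$. Divide a longer interval into finitely many pieces of length at most $T_*$. By causality, $I-KD_\tau G_p$ is block lower triangular. Its diagonal blocks are the short-time operators for time-shifted fields, and its other blocks are bounded uniformly in $\tau$. This proves (b), which implies (c).

Assume (c). For $T\le T_0$, the inverse on $(0,T)$ is obtained by extending by zero, inverting on $(0,T_0)$, and restricting. These inverses are thus bounded uniformly in $T$ and $\tau$. For small $T$, Lemma 3.5 and a Neumann series give (a). ∎

*Proof of Theorem 2.4.* By (3.19) and Lemma 3.6 with $\mathcal T=\{0\}$, the loop is well posed if and only if $I-KR$ is invertible.

If $I-kR$ is invertible for each $k\in\sigma(K)$, then triangularizing $K$ shows that $I-KR$ is invertible. Conversely, suppose that $I-KR$ is invertible and $k\in\sigma(K)$. A right eigenvector of $K$ shows that $I-kR$ is injective, and a left eigenvector shows that it is onto. By (3.6), $I-kR$ is invertible exactly when $k\notin\Lambda_p$. ∎

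*Proof of Theorem 2.3 (i).* Existence and uniqueness are the case $p=2$ of Theorem 2.4. On each interval of length at most $T_*$, equations (3.19) and (3.4) bound the solution by its initial value and by $d$. The constant depends only on $K$ and $E_\infty$. Iteration gives a factor $Ce^{CT}$, and undoing the scaling of Section 3.1 gives (2.3). ∎

*Proof of Theorem 2.5.* For $\tau>0$ the operator $KD_\tau G_p$ is nilpotent on each $X_T^p$, so $I-KD_\tau G_p$ is invertible. By (3.19), (3.5) and Lemma 3.6, $\sup_\tau C_p(\tau,T)$ is finite exactly when (a) holds with $\mathcal T=(0,\infty)$.

Let $\rho(K)<k_p$. The operators $K$, $D_\tau$ and $R$ commute, so
$$\sum_{n\ge0}\|(KD_\tau R)^n\|\le\sum_{n\ge0}\|K^n\|\,\|R^n\|<\infty$$
by (3.6). Thus (a) holds. Also $\sigma(K)\cap\Lambda_p=\emptyset$, so (3.19) has a solution $g_\tau$ for each $\tau\ge0$. These solutions satisfy
$$g_\tau-g_0=(I-KD_\tau G_p)^{-1}K(D_\tau-I)(G_pg_0+y_0).$$
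The right-hand side tends to zero by the strong continuity of translations. Estimate (3.5) then gives convergence of the solutions.

Conversely, assume (a), and let $k\in\sigma(K)$. Apply (a) to $\vartheta e_n$ times an eigenvector of $K$, and use (3.8). This gives
$$\|\vartheta\|_{L^p(0,1)}\le C\,\big\|\vartheta-(k/k_p)D_\tau\vartheta\big\|_{L^p(0,1)}$$
for all $\vartheta$ and all $\tau>0$. Take $\tau=1/N$, and let $\vartheta=(k/k_p)^j$ on $(j/N,(j+1)/N)$. The right-hand side equals $CN^{-1/p}$. If $|k|\ge k_p$, the left-hand side is at least $1$, which is impossible for large $N$. ∎

### 3.6. Non-existence at and above the critical gain.

The failure of well-posedness in Theorem 2.4 could a priori be caused by the disturbance alone. To prove Theorem 2.3 (ii), we show that initial data concentrated near the grazing set already produce it.

*Proof of Theorem 2.3 (ii).* The energy solutions with $d=0$ form a closed subspace of $\mathcal W_T$. The map $h\mapsto h(0)$ is bounded on this subspace. By the open mapping theorem, it is either onto $L^2$ or has meagre range. Taking the union over $T=1/n$, it suffices to show that it is never onto.

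Suppose that it is onto for some $T_0\le1$. Then every $h_0$ has a solution with
$$\|\gamma_{\rm out}h\|_{X^2_{T_0}}\le C\|h_0\|.\tag{3.20}$$
Let $k\ge2$ be an eigenvalue of $K$, and let $e$ be a row vector with $eK=ke$. After exchanging the two walls if necessary, we may assume that its first entry is $1$. Define $\xi_0\ge0$ by $k=2\cosh(\pi\xi_0/3)$. Choose $H\in C_c^\infty([0,\infty)\times(-\infty,0))$ such that
$$\int_0^\infty\mathsf K_{i\xi_0}(v)\,H(0,-v)\,dv\ne0,\tag{3.21}$$
and put $\varphi=(\tfrac14+v\partial_x-\partial_v^2)H$.

*Passage to the half-line.* For small $\delta$, the data
$$h_0^\delta(x,v)=\delta^{-2}\varphi(x/\delta^3,v/\delta)$$
have norm $\|\varphi\|$ and satisfy the support condition of Lemma 3.4. Let $y_\delta$ be the outflow of a corresponding solution that satisfies (3.20). Define
$$z_\delta(t,v)=\delta^2\,e\,y_\delta(\delta^2t,\delta v),$$
extended by zero for $t>T_0/\delta^2$. These functions are bounded in $X^2_\infty$.

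Fix $N$, and apply (3.15) on $(0,N\delta^2)$ with $g=Ky_\delta$. Multiplying by $e$ and rescaling gives
$$\|(I-kR)z_\delta-\Psi\varphi\|_{X^2_N}\le C\sqrt N\,\delta .$$
Let $z\in X_\infty^2$ be a weak limit of $z_\delta$ along a sequence $\delta\to0$. Since $N$ is arbitrary,
$$(I-kR)z=\Psi\varphi\quad\text{on }(0,\infty).\tag{3.22}$$

*The contradiction.* Take the Laplace transform at $\lambda=1/4$, for which $\kappa=1$. Let $\hat h$ be the transform of the solution of (3.2) with initial datum $\varphi$ and zero inflow. Then $(\frac14+v\partial_x-\partial_v^2)\hat h=\varphi$. Hence $e^{t/4}(\hat h-H)$ solves (3.2) with zero inflow. Its $L^2$ norm cannot increase, so $\hat h=H$. In particular, the transform of $\Psi\varphi$ is $H(0,-v)$.

Let $Z$ be the Kontorovich–Lebedev transform of $\hat z(1/4)\in L^2(v\,dv)$. By (3.10) and (3.22),
$$\Big(1-\frac{\cosh(\pi\xi_0/3)}{\cosh(\pi\xi/3)}\Big)Z(\xi)=\int_0^\infty\mathsf K_{i\xi}(v)\,H(0,-v)\,dv .$$
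The right-hand side is continuous in $\xi$, and by (3.21) it does not vanish at $\xi_0$. Therefore
$$|Z(\xi)|\ge\frac c{|\xi^2-\xi_0^2|}\quad\text{for almost every }\xi\text{ near }\xi_0 .$$
It follows that $\int_0^\infty|Z|^2\,\xi\sinh(\pi\xi)\,d\xi=\infty$, both when $\xi_0>0$ and when $\xi_0=0$. This contradicts the Plancherel theorem. ∎

## 4. Conclusion.

For the VFP equation on an interval with a bounded field, the solvability of a constant matrix feedback is decided by the slow particles near the walls. Friction, the field and the transport between the walls contribute only a small error on short time intervals. The energy class admits every matrix without an eigenvalue in $[2,\infty)$, and no other. The $L^p$ class excludes exactly the eigenvalues in $\Lambda_p$, and uniformity with respect to delays holds exactly when $\rho(K)<k_p$. Which of the admissible high-gain feedbacks also stabilize the equation is a separate question, which we leave open.
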